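# Sharp Bounds and a Uniformly Accurate Formula for the Kullback-Leibler Divergence of the Matrix von Mises-Fisher Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kullback-Leibler (KL) divergence between von Mises-Fisher (VMF) distributions on orthonormal $r$-frames in $\mathbb R^d$. We find its optimal quadratic upper bound in every direction, and deduce that the uniform distribution is strictly sub-Gaussian. We also prove that an elementary formula gives the divergence with relative error $O(1/(d-r))$, uniformly in $r$ and in both parameters.

## 1 Introduction

The matrix VMF (or matrix Langevin) distribution extends the VMF distribution from the sphere to the Stiefel manifold of $r$-frames in $\mathbb R^d$ [9, 15]. For the sphere, Diethe [8] sought an elementary bound on the KL divergence with explicit dependence on the dimension, with Bayesian and PAC-Bayes applications in mind. We do not use the formulas of [8], whose derivation replaces the mean by the mean direction. For $r=1$ the problem reduces to classical facts about scalar Bessel functions [1, 10]. For $r>1$ it involves a Bessel function of matrix argument.

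That function has Laplace and saddlepoint approximations [6, 16], and expansions with error bounds under growth conditions on the parameter [2]. Brézin and Gross [5] computed the large-$d$ limit of its unitary analogue non-rigorously; see [23] for the orthogonal group. Rigorous asymptotics are known for small parameters [7, 20] and in variational form [12]. These results concern the value of the normalising constant. The KL divergence is a second-order remainder of its logarithm, in which the leading terms cancel, so it requires control of the Hessian in every direction.

We give two such results, which to our knowledge are new.

* Theorem 1 shows that the Bessel function of matrix argument is log-concave. This determines the largest variance of every linear statistic over the whole family, and the optimal quadratic bound on the divergence. It also gives the exact sub-Gaussian constant of the uniform distribution, which standard concentration inequalities [17] do not.
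* Theorem 2 gives the divergence between any two members of the family to within a factor $1+O(1/(d-r))$. The parameters are unrestricted, and $r/d$ may tend to one.

Both proofs use a dual integral, which is a limiting case of an identity of Kaneko [14]; see also [11, Ch. 13] and [18]. The second also uses the loop equation method [13].

## 2 Preliminaries

### 2.1 Definitions

Throughout, $1\le r\le d$ and $a=d-r$. Matrices carry the trace inner product and the Frobenius norm $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The symbol $\lesssim$ hides only absolute constants. Divided differences are written $h[z,y]$ and $h[z,y,y]$.

For $F\in\mathbb R^{d\times r}$, let $\lambda_1\le\dots\le\lambda_r$ be the eigenvalues of $\Lambda=F^\top F$, and let $f_i=\sqrt{\lambda_i}$. We pad with $\lambda_{r+1}=\dots=\lambda_d=0$. Sums over $i$ run from $1$ to $r$, and sums over $j$ from $1$ to $d$. We write $\partial_i=\partial/\partial\lambda_i$ and
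$$
Dh(z)=\sum_j\frac{zh(z)-\lambda_jh(\lambda_j)}{z-\lambda_j}.
$$

With zonal polynomials $C_\kappa$ and $(c)_\kappa=\prod_i(c-\frac{i-1}2)_{\kappa_i}$, the hypergeometric functions of an $r\times r$ symmetric matrix are
$$
{}_0F_1(c;Y)=\sum_\kappa\frac{C_\kappa(Y)}{(c)_\kappa|\kappa|!},\qquad
{}_1F_1(\alpha;c;Y)=\sum_\kappa\frac{(\alpha)_\kappa C_\kappa(Y)}{(c)_\kappa|\kappa|!}.
$$
We use three published results.

* **Muirhead's equations** [19, §7.5]. As a function of the eigenvalues $y_i$ of $Y$, ${}_1F_1$ is the unique symmetric $\Phi$, analytic at $0$ with $\Phi(0)=1$, such that for all $i$
$$
y_i\Phi_{y_iy_i}+\Big(c-\frac{r-1}2-y_i\Big)\Phi_{y_i}+\frac12\sum_{k\ne i}\frac{y_i\Phi_{y_i}-y_k\Phi_{y_k}}{y_i-y_k}=\alpha\Phi .
$$
* **Prékopa's theorem** [22]. Marginals of log-concave functions are log-concave.
* **The Brascamp-Lieb inequality** [4]. For a density $e^{-V}$ on an open convex set with $\nabla^2V\succ0$, we have $\operatorname{Var}A\le\mathbb E\langle\nabla A,(\nabla^2V)^{-1}\nabla A\rangle$.

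### 2.2 The matrix VMF distribution

Let $U$ be the uniform distribution on $\{X\in\mathbb R^{d\times r}:X^\top X=I\}$. The distribution $M(F)$ has density $e^{\langle F,X\rangle-\psi(F)}$ with respect to $U$, where [19, §7.4]
$$
\psi(F)=\log{}_0F_1(d/2;\Lambda/4).
$$
Its mean is $\nabla\psi(F)$. Its covariance, which is also the Fisher information, is $\nabla^2\psi(F)$. For a posterior $q=M(F_q)$, a prior $p=M(F_p)$ and $\Delta=F_p-F_q$,
$$
\mathrm{KL}(q\|p)=\psi(F_p)-\psi(F_q)-\langle\nabla\psi(F_q),\Delta\rangle
=\int_0^1(1-t)\,\nabla^2\psi(F_q+t\Delta)(\Delta,\Delta)\,dt. \tag{1}
$$

### 2.3 An integral representation

For $N\ge1$ put $\varepsilon=1/(2N)$ and
$$
Z_N(\lambda)=\int_{0<\xi_1<\dots<\xi_N}\ \prod_{k<l}(\xi_l-\xi_k)^4\prod_{k=1}^N\Big(e^{-\varepsilon\xi_k}\prod_j(\xi_k+\lambda_j)\Big)\,d\xi . \tag{2}
$$
Normalising the integrand gives a probability distribution for $\xi$. We also allow a *tilt* of this distribution by $\exp\sum_k\varphi(\xi_k)$, where $\varphi$ is smooth and bounded, $|\xi\varphi'|\le1$ and $|\xi^2\varphi''|\le1$. Tilts are needed only in the proof of Lemma 4. Define
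$$
g(z)=2\sum_k\frac1{\xi_k+z},\qquad G=\mathbb Eg,\qquad W(z,y)=\operatorname{Cov}(g(z),g(y)).
$$
Without a tilt, differentiation under the integral gives
$$
2\partial_i\log Z_N=G(\lambda_i),\qquad 2\partial_iG(z)=W(z,\lambda_i). \tag{3}
$$

Integration by parts along the vector field $(u(\xi_k))_k$ gives
$$
\mathbb E\Big[\sum_ku'(\xi_k)+4\sum_{k<l}u[\xi_k,\xi_l]+\sum_ku(\xi_k)\Big(\sum_j\frac1{\xi_k+\lambda_j}+\varphi'(\xi_k)-\varepsilon\Big)\Big]=0 \tag{4}
$$
for the rational functions $u$ used below, provided $\xi^au(\xi)\to0$ as $\xi\to0$. Taking $u=\xi/(\xi+z)$ with $z>0$ yields the loop equation
$$
\mathbb E\big[zg^2+zg'+Dg+\varepsilon zg\big]+b(z)=1,\qquad b(z)=2\,\mathbb E\sum_k\frac{\xi_k\varphi'(\xi_k)}{\xi_k+z}. \tag{5}
$$
Taking $u=1$ yields, for $\lambda_1>0$,
$$
\sum_jG(\lambda_j)+2\,\mathbb E\sum_k\varphi'(\xi_k)\le1. \tag{6}
$$
This includes $a=0$, where the right side of (4) is replaced by a negative boundary term from $\xi_1=0$.

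**Lemma 1.** *As $N\to\infty$, $Z_N(\lambda)/Z_N(0)\to{}_0F_1(d/2;\Lambda/4)$ locally uniformly on $\mathbb C^r$, and hence with all derivatives.*

*Proof.* The function $Z_N$ is a symmetric polynomial, and $4\partial_i^2Z_N=Z_N\,\mathbb E[g^2+2g'](\lambda_i)$. So (5) at $z=\lambda_i$ reads
$$
4\lambda_i\partial_i^2Z_N+2(a+1+\varepsilon\lambda_i)\partial_iZ_N+2\sum_{k\le r,\,k\ne i}\frac{\lambda_i\partial_iZ_N-\lambda_k\partial_kZ_N}{\lambda_i-\lambda_k}=Z_N .
$$
These are Muirhead's equations in $y_i=-\lambda_i/(4N)$. Hence
$$
Z_N(\lambda)/Z_N(0)={}_1F_1\big(-N;d/2;-\Lambda/(4N)\big).
$$
The terms of this series are those of ${}_0F_1(d/2;\Lambda/4)$ multiplied by $(-N)_\kappa(-N)^{-|\kappa|}$. This factor lies in $[0,(1+r/2)^{|\kappa|}]$ and tends to $1$. The ${}_0F_1$ series converges everywhere and has nonnegative coefficients, so dominated convergence applies. ∎

### 2.4 The Brézin-Gross function

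Let $a\ge1$. Define $s>0$ as the unique solution of
$$
\sum_j\frac1{w_j}=2,\qquad w_j=\sqrt{\lambda_j+s^2}. \tag{7}
$$
With $w=\sqrt{z+s^2}$, set
$$
\Psi(F)=\sum_jw_j-\frac14\sum_{j,k=1}^d\log\frac{w_j+w_k}{d}-\frac{s^2}2-\frac{3d^2}8, \tag{8}
$$
$$
G_*(z)=\frac1w\Big(1-\frac12\sum_j\frac1{w+w_j}\Big)=\frac12\sum_j\frac1{w_j(w+w_j)}. \tag{9}
$$
Up to normalisation and the padding by zeros, (8) is the expression of [5]. It is smooth in $F$, and $\Psi(0)=0$.

By a *Stieltjes function* we mean $\int\nu(d\xi)/(z+\xi)$ for a positive measure $\nu$ on $(0,\infty)$. The function $G_*$ is one, with measure supported in $[s^2,\infty)$, because
$$
\frac1{w+w_j}=\frac1\pi\int_{s^2}^\infty\frac{\sqrt{\xi-s^2}}{\xi+\lambda_j}\,\frac{d\xi}{z+\xi}.
$$

**Lemma 2.** *We have $zG_*^2+DG_*=1$, and*
$$
2\partial_i\Psi=G_*(\lambda_i),\qquad 2\partial_iG_*(z)=W_*(z,\lambda_i):=\frac1{2ww_i(w+w_i)^2}. \tag{10}
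$$

*Proof.* Put $h_0=\sum_j(z-\lambda_j)^{-1}$. Since $w^2-w_j^2=z-\lambda_j$,
$$
2G_*+h_0=w\sum_j\frac1{w_j(z-\lambda_j)}. \tag{11}
$$
Therefore
$$
zG_*^2+DG_*=\frac z4\big((2G_*+h_0)^2-h_0^2\big)-\sum_j\frac{\lambda_jG_*(\lambda_j)}{z-\lambda_j}
$$
is rational, with possible poles only at the $\lambda_j$. The left side is regular there and tends to $1$ as $z\to\infty$. So it is identically $1$.

Now treat $s^2$ as a free variable. The derivative of (8) in $s^2$ is $-\frac18(\sum_jw_j^{-1}-2)^2$. That of the first expression in (9) is
$$
-\frac{G_*}{2w^2}+\frac1{4w^2}\sum_j\frac1{w_j(w+w_j)}.
$$
Both vanish under (7). We may therefore differentiate these two expressions in $\lambda_i$ with $s$ held fixed, which gives (10). ∎

### 2.5 The linearised loop equation

In this subsection and the next, $a\ge1$ and $0<\lambda_1<\dots<\lambda_r$. Functions of $z$ are considered on $(0,\lambda_r]$, and values at $0$ are limits.

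**Lemma 3.** *Let $A$ be a Stieltjes function with $A(0)<\infty$. There are points $0<z_1<\lambda_1<\dots<z_r<\lambda_r$ with the following properties. Define*
$$
Q(z)=\prod_i\frac{z-\lambda_i}{z-z_i}=1-\sum_i\frac{\rho_i}{z-z_i},\qquad Te=e-\sum_i\rho_i\,e[z,z_i],\qquad K=aQ(0)+z\,TA .
$$
*Then $\rho_i>0$, $\sum_i\rho_i\le\lambda_r$, and:*

*(i) If smooth functions $v,e$ satisfy $zAv+Dv=-e$, then $Kv=-Te$.*

*(ii) For $\xi>0$, $T$ maps $1/(z+\xi)$ to $Q(-\xi)/(z+\xi)$, where $1\le Q(-\xi)\le Q(0)$. Hence $0\le TA/K\le\min(1/z,A(0)/a)$.*

*(iii) Let $H$ be positive and decreasing, and let $\tau\ge0$. If $|e^{(n)}|\le H/(z+\tau)^n$ and $|e^{(n+1)}|\le|H'|/(z+\tau)^n$, then $|(Te)^{(n)}|\le TH/(z+\tau)^n$.*

*(iv) If $A=2G_*$, then $K=2w$ and $2/Q(z)=z\sum_j1/(w_j(z-\lambda_j))$.*

*Proof.* Let $P(z)=zA+a+\sum_iz/(z-\lambda_i)$. Then $P(0)=a>0$, and $P$ tends to $-\infty$ on the left of each $\lambda_i$ and to $+\infty$ on its right. So we can choose interlacing zeros $z_i$ of $P$. Interlacing gives $\rho_i>0$, and expansion at infinity gives $\sum\rho_i=\sum(\lambda_i-z_i)\le\lambda_r$. Part (ii) and the identity
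$$
T(zh)=z\,Th-\sum_i\rho_ih(z_i) \tag{12}
$$
follow directly from the definition of $T$.

For (i), the equation says $Pv=L-e$, where $L=\sum_i\lambda_iv(\lambda_i)/(z-\lambda_i)$. Thus $L(z_i)=e(z_i)$. The rational function $LQ$ vanishes at infinity and has poles only at the $z_i$, so $LQ=-\sum_i\rho_ie(z_i)/(z-z_i)$. It follows that
$$
PQv=LQ-eQ=-Te.
$$
Apply this to $v=1$, $e=-zA-d$. By (12), $PQ-z\,TA$ is constant, and its value at $0$ is $aQ(0)$. Hence $PQ=K$.

For (iii), put $\zeta=tz+(1-t)z_i$, so that $t(z+\tau)\le\zeta+\tau$. Then
$$
\big|\partial_z^n\,e[z,z_i]\big|\le\int_0^1t^n|e^{(n+1)}(\zeta)|\,dt\le\frac{-H[z,z_i]}{(z+\tau)^n}.
$$
Multiply by $\rho_i$, sum, and add the bound on $e^{(n)}$.

For (iv), (11) gives $P/w=z\sum_j1/(w_j(z-\lambda_j))$. This rational function has simple poles $\lambda_1,\dots,\lambda_r$, zeros $z_1,\dots,z_r$, and limit $2$ at infinity. So it equals $2/Q$. ∎

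### 2.6 Fluctuations

Put
$$
\sigma=\frac{a}{\sum_jw_j^{-2}},\qquad x=z+\sigma,\qquad x_i=\lambda_i+\sigma .
$$
Since $a$ of the $w_j$ equal $s$, we have $\sigma\le s^2$. By (9), $G_*(0)\le a/(2\sigma)$.

**Lemma 4.** *There is an absolute constant $a_0$ such that, if $a\ge a_0$ and $\varepsilon(1+\lambda_r)(\lambda_r+\sigma)\le1$, then*
$$
\|(g-G_*)^{(n)}(z)\|_4\lesssim x^{-n-1}\qquad(0\le n\le3).
$$

*Proof.* Steps 1 to 4 are carried out under an arbitrary tilt. By (6), $(a-1)G(0)\le1$. Let $S_n(z)=2\sum_k(\xi_k+z)^{-n}$ and $M_n=\mathbb ES_n$, so that $g^{(n)}=(-1)^nn!\,S_{n+1}$. For large $a_0$, all moments below are finite even at $z=0$.

*Step 1: variances.* The Hessian of the negative log-density is at least $\operatorname{diag}((a-1)/\xi_k^2)$. Also
$$
\sum_k\xi_k^2(\partial S_n/\partial\xi_k)^2\le2n^2S_{2n}\le n^2S_n^2.
$$
The Brascamp-Lieb inequality therefore gives, for $n\le10$ and large $a_0$,
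$$
\operatorname{Var}S_n\lesssim M_{2n}/a,\qquad \|S_n\|_2\lesssim M_n. \tag{13}
$$
Applied to $Y^2$, where $Y=S_n-M_n$, it gives $\|Y\|_4^4\lesssim\|Y\|_4^2\|S_{2n}\|_2/a+\|Y\|_2^4$. Hence
$$
\|S_n-M_n\|_4^2\lesssim M_{2n}/a\qquad(n\le5). \tag{14}
$$

*Step 2: the size of $G(0)$.* Let $\delta=G-G_*$ and $e=z\operatorname{Var}g+zG'+b$. By (5) and Lemma 2,
$$
z(G+G_*)\delta+D\delta=-e-\varepsilon zG .
$$
Lemma 3 with $A=G+G_*$ gives
$$
K\delta=-Te-\varepsilon T(zG),\qquad |T(zG)|\le(1+\lambda_r)K, \tag{15}
$$
where the inequality uses (12), $0\le TG\le TA$ and $G\le1\le K$.

We have $|b^{(n)}|\le n!\,M_{n+1}$. By (13) and Cauchy-Schwarz,
$$
|(\operatorname{Var}g)^{(n)}|\lesssim\sum_{l=0}^n(M_{2l+2}M_{2n-2l+2})^{1/2}\qquad(n\le4).
$$
So whenever $\ell\ge z$ satisfies $M_{n+1}(z)\lesssim M_n(z)/\ell$ for $1\le n\le9$, we have
$$
|e^{(n)}|\lesssim G/\ell^n,\qquad|e^{(n+1)}|\lesssim|G'|/\ell^n\qquad(0\le n\le3). \tag{16}
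$$
The choice $\ell=z$ is always allowed, so Lemma 3(iii) gives $|Te|\lesssim TG$. By (15) and Lemma 3(ii),
$$
|\delta(0)|\lesssim\frac{G(0)+G_*(0)}a+\frac1\sigma .
$$
For large $a_0$ this implies $G(0)\lesssim a/\sigma$, and consequently $TA\lesssim K/x$.

*Step 3: the choice $\ell=x$ is allowed.* Take $u=\xi^{-n}$ in (4), with $1\le n\le9$. At $z=0$ we obtain
$$
(a-1-n)M_{n+1}\le\sum_{l=1}^n\mathbb E\,S_lS_{n+1-l}+\varepsilon M_n\lesssim(M_1+\varepsilon)M_n,
$$
using (13) and Hölder's inequality $M_lM_{n+1-l}\le M_1M_n$. By Step 2, $M_{n+1}(0)/M_n(0)\lesssim1/\sigma$. The ratio $M_{n+1}/M_n$ decreases in $z$, because $M_n$ is log-convex. It is also at most $1/z$. Hence
$$
M_{n+1}(z)\lesssim M_n(z)/x. \tag{17}
$$

*Step 4: the mean.* By (16) with $\ell=x$ and Lemma 3(iii),
$$
|(Te)^{(n)}|\lesssim TG/x^n\lesssim K/x^{n+1}\qquad(n\le3).
$$
Lemma 3(iii) also applies, up to constants, with $e=H=G$ by (17), and with $e=H=G_*$ since $s^2\ge\sigma$. Thus $|(TG)^{(n)}|+|(TG_*)^{(n)}|\lesssim K/x^{n+1}$. With (12) and the definition of $K$, this gives
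$$
|K^{(n)}|+|(T(zG))^{(n)}|\lesssim K/x^n\qquad(1\le n\le3).
$$
Divide (15) by $K$ and differentiate. Since $\varepsilon(1+\lambda_r)\le1/x$, we get
$$
|\delta^{(n)}(z)|\lesssim x^{-n-1}\qquad(0\le n\le3). \tag{18}
$$

*Step 5: the fourth moment.* Return to the untilted distribution. If $z\le\sigma$, then (14), (17) and Step 2 give
$$
\|g^{(n)}-G^{(n)}\|_4^2\lesssim M_{2n+2}(0)/a\lesssim\sigma^{-2n-2},
$$
and (18) finishes the proof in this case.

If $z>\sigma$, let
$$
Y=\frac{(-1)^nz^{n+1}}{40\,n!}(g-G_*)^{(n)}(z)=\frac1{20}\sum_k\Big(\frac z{\xi_k+z}\Big)^{n+1}-\text{constant}.
$$
For $|t|\le1$, reweighting by $e^{tY}$ is an allowed tilt. Applying (18) under that tilt gives $|\frac d{dt}\log\mathbb Ee^{tY}|\lesssim1$. Hence $\mathbb Ee^{\pm Y}\lesssim1$, and so $\|Y\|_4\lesssim1$. ∎

## 3 KL-Divergence for the Matrix VMF Distribution

### 3.1 General Case

Let $q=M(F_q)$, $p=M(F_p)$ and $\Delta=F_p-F_q$. Let $t_1\ge\dots\ge t_r$ be the singular values of $\Delta$, and put
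$$
R(\Delta)=\max_{1\le k\le r}\frac{t_1^2+\dots+t_k^2}{d-r+k}.
$$

**Theorem 1.** *For all $1\le r\le d$, the function $h(\Lambda)=\log{}_0F_1(d/2;\Lambda/4)$ is concave on the positive semidefinite $r\times r$ matrices, and*
$$
\mathrm{KL}(q\|p)\le\tfrac12R(\Delta).
$$
*The bound is optimal in every direction: for each $\Delta$,*
$$
\sup_F\operatorname{Var}_{M(F)}\langle\Delta,X\rangle=R(\Delta).
$$

*Proof.* The integrand of (2) is jointly log-concave in $(\xi,\lambda)$. By Prékopa's theorem and Lemma 1, $h$ is a symmetric concave function of the eigenvalues. The diagonal of $\Lambda$ in any orthonormal basis is an average of permutations of its eigenvalues. Hence $h(\Lambda)$ is the minimum, over orthonormal bases, of $h$ evaluated at the diagonal part of $\Lambda$. A minimum of concave functions is concave.

Let $B=2\nabla h(F_q^\top F_q)$, so that $\nabla\psi(F_q)=F_qB$. By (1) and concavity,
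$$
\mathrm{KL}(q\|p)\le\tfrac12\langle B,F_p^\top F_p-F_q^\top F_q\rangle-\langle F_qB,\Delta\rangle=\tfrac12\langle B,\Delta^\top\Delta\rangle .
$$
By continuity we may assume that $F_q$ has full rank. By (3), the eigenvalues of $B$ are $\beta_i=\lim_{N\to\infty}G(\lambda_i)$. Since $G$ is positive and decreasing, (6) gives
$$
\beta_1\ge\dots\ge\beta_r\ge\beta_{r+1}:=0,\qquad a\beta_1+\sum_i\beta_i\le1 .
$$
Von Neumann's trace inequality and summation by parts now give
$$
\langle B,\Delta^\top\Delta\rangle\le\sum_{k=1}^r(\beta_k-\beta_{k+1})(t_1^2+\dots+t_k^2)\le R(\Delta)\sum_{k=1}^r(\beta_k-\beta_{k+1})(a+k)\le R(\Delta).
$$
This proves the KL bound. Replacing $\Delta$ by $t\Delta$ and letting $t\to0$ shows that every variance is at most $R(\Delta)$.

For equality, take $\Delta$ diagonal, as we may by invariance. Fix $k$, and let $F$ be diagonal with its first $k$ entries $0$ and the others equal to $L$. As $L\to\infty$, the last $r-k$ columns of $X$ converge in probability to the corresponding coordinate vectors. Given these columns, the first $k$ form a uniform frame in the orthogonal complement, which has dimension $a+k$. The entries of such a frame are uncorrelated, with variance $1/(a+k)$. So the variance of $\langle\Delta,X\rangle$ tends to $(t_1^2+\dots+t_k^2)/(a+k)$. ∎

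In particular, every matrix VMF distribution has covariance at most $I/(d-r+1)$, and this is sharp. On the orthogonal group, $R(\Delta)$ is the squared operator norm. For example, $\operatorname{Var}(\operatorname{tr}X)\le1$ in every dimension and for every $F$.

No quadratic bound can be accurate at high concentration, where the divergence grows logarithmically. The next result is accurate at all concentrations. Define
$$
\mathrm{KL}_*(q\|p)=\Psi(F_p)-\Psi(F_q)-\big\langle F_q\,G_*(F_q^\top F_q),\,F_p-F_q\big\rangle,
$$
where $G_*$ is formed from $F_q$ and applied as a matrix function. Evaluating it takes two singular value decompositions and two solutions of the scalar equation (7).

**Theorem 2.** *There are absolute constants $a_0$ and $C$ such that, whenever $d-r\ge a_0$, all $F,F_q,F_p\in\mathbb R^{d\times r}$ satisfy*
$$
\Big(1-\frac C{d-r}\Big)\nabla^2\Psi(F)\preceq\nabla^2\psi(F)\preceq\Big(1+\frac C{d-r}\Big)\nabla^2\Psi(F), \tag{19}
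$$
$$
\big|\mathrm{KL}(q\|p)-\mathrm{KL}_*(q\|p)\big|\le\frac C{d-r}\,\mathrm{KL}_*(q\|p). \tag{20}
$$

*Proof.* By (10), $\mathrm{KL}_*$ is given by (1) with $\Psi$ in place of $\psi$. So (19) implies (20). By continuity and Lemma 1, it suffices to prove (19) for $0<\lambda_1<\dots<\lambda_r$, with $\log Z_N$ in place of $\psi$ and $N$ large enough for Lemma 4. By invariance, take $F$ diagonal with entries $f_i$.

*Step 1: the form of the Hessian.* Let $m(f)=fG(f^2)$, an odd function. By (3), the gradient of $\log Z_N$ is diagonal with entries $m(f_i)$. Differentiate it in the $f_i$ and along left and right rotations of $F$. This shows that the Hessian in a direction $H$ equals
$$
\begin{aligned}
&\sum_im'(f_i)H_{ii}^2+\sum_{i,k\le r}f_if_kW(\lambda_i,\lambda_k)H_{ii}H_{kk}+\sum_i\sum_{l>r}m[f_i,0]H_{li}^2\\
&\quad+\frac12\sum_{i<k\le r}\Big(m[f_i,f_k](H_{ik}+H_{ki})^2+m[f_i,-f_k](H_{ik}-H_{ki})^2\Big).
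\end{aligned} \tag{21}
$$
By (10), the same formula holds for $\Psi$, with $m_*(f)=fG_*(f^2)$ and $W_*$. The matrix $W_*(\lambda_i,\lambda_k)$ is positive semidefinite, since $(w_i+w_k)^{-2}=\int_0^\infty te^{-t(w_i+w_k)}dt$.

*Step 2: the terms involving $m$.* With $z=f^2$,
$$
m_*'(f)=\frac12\sum_j\frac{w_j+s^2/w}{w_j(w+w_j)^2}\ge\frac12\sum_j\frac1{(w+w_j)^2}. \tag{22}
$$
If $z\le s^2$, then $w\le\sqrt2\,w_j$ for all $j$, so $m_*'\ge a/(12\sigma)$. If $z>s^2$, the $a$ terms with $w_j=s$ give $m_*'\ge a/(16z)$. By (18),
$$
|m'-m_*'|=|\delta+2z\delta'|\lesssim1/x\lesssim m_*'/a\qquad\text{on }[-f_r,f_r].
$$
Every divided difference in (21) is an average of $m'$ over a subinterval of $[-f_r,f_r]$, so it too has relative error $O(1/a)$. With $\mu_i=m_*'(f_i)$, it remains to show that for all real $c_i$
$$
\Big|\sum_{i,k\le r}c_ic_kf_if_k(W-W_*)(\lambda_i,\lambda_k)\Big|\lesssim\frac1a\sum_i\mu_ic_i^2. \tag{23}
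$$

*Step 3: an entrywise estimate.* Fix $k\le r$. Put $y=\lambda_k$, $\gamma=g-G_*$, $\eta(z)=z\delta(z)$ and $v(z)=(W-W_*)(z,y)$. Apply $2\partial_k$ to (5) and to $zG_*^2+DG_*=1$, and subtract. Differentiating the distribution produces a covariance with $g(y)$, and differentiating $D$ produces a second divided difference. Using $g^2=G_*^2+2G_*\gamma+\gamma^2$, we obtain
$$
2zG_*v+Dv=-e_1-e_2,
$$
where
$$
e_1(z)=z\operatorname{Cov}\big(\gamma(z)^2+\gamma'(z)+\varepsilon\gamma(z),\,\gamma(y)\big),\qquad e_2(z)=2\eta[z,y,y].
$$
We claim that
$$
|e_l|\lesssim\frac1{xx_k},\qquad|e_l'|\lesssim\frac1{x^2x_k}\qquad(l=1,2). \tag{24}
$$
For $e_1$ this follows from Lemma 4, Hölder's inequality and $\varepsilon\le1/x$.

For $e_2$, (18) gives $|\eta^{(n)}|\lesssim x^{-n}$ for $n\le3$. Let $\bar x=\max(x,x_k)$. If $|z-y|\le\bar x/2$, then $x$ and $x_k$ are comparable, and the mean value theorem for divided differences gives (24). Otherwise write
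$$
\eta[z,y,y]=\frac{\eta(z)-\eta(y)-\eta'(y)(z-y)}{(z-y)^2}.
$$
The numerator is $O(\bar x/x_k)$ and its derivative in $z$ is $O(\bar x/(xx_k))$. This again gives (24).

Apply Lemma 3 with $A=2G_*$ and the majorant $1/(z+\sigma)$. It gives $w|v(z)|\lesssim Q(-\sigma)/(xx_k)$, where
$$
Q(-\sigma)=\frac2{\sigma\sum_j1/(w_j(\lambda_j+\sigma))}\le\frac{2s}a. \tag{25}
$$
Since $W-W_*$ is symmetric, we may take the geometric mean of the bounds for $(i,k)$ and $(k,i)$:
$$
|(W-W_*)(\lambda_i,\lambda_k)|\lesssim\frac{Q(-\sigma)}{\sqrt{w_iw_k}\;x_ix_k}.
$$

*Step 4: summation without loss in $r$.* Since $f_i\le\sqrt{x_i}$, the left side of (23) is at most a constant times
$$
Q(-\sigma)\Big(\sum_i\frac{|c_i|}{\sqrt{w_ix_i}}\Big)^2\le\Big(\sum_i\mu_ic_i^2\Big)\sum_i\frac{Q(-\sigma)}{w_ix_i\mu_i}.
$$
The indices with $\lambda_i\le s^2$ have $\mu_i\ge a/(12\sigma)$. By (25), they contribute at most $24/a$ to the last sum.

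Group the other indices according to $2^ns\le w_i<2^{n+1}s$, $n\ge0$. In a group of size $\nu$, (22) gives $\mu_i\ge\nu/(32\cdot4^ns^2)$. Also $w_ix_i\ge w_i^3/2\ge8^ns^3/2$. The group therefore contributes at most
$$
\frac{64\,Q(-\sigma)}{2^ns}\le\frac{128}{2^na}.
$$
Summing over $n$ proves (23). ∎

The order of the error in (20) is exact for this formula. Take $r=1$, $F_p=2F_q$ and $\|F_q\|\to\infty$. The large-argument expansion of the Bessel function gives $\mathrm{KL}\to\frac a2(1-\log2)$, whereas (8) and (9) give $\mathrm{KL}_*\to(\frac a2+\frac14)(1-\log2)$.

Rényi divergences of positive order are also integrals of the Hessian against nonnegative weights. So (19) gives them with the same relative error.

### Special case: uniform prior

The uniform prior is $U=M(0)$. Let $J$ be any fixed frame.

**Corollary.** *Let $1\le r\le d$.*

*(i) For every $F$,*
$$
\mathrm{KL}(M(F)\|U)\le\log\mathbb E_Ue^{\langle F,X\rangle}\le\frac{\|F\|^2}{2d}.
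$$
*Thus $U$ is strictly sub-Gaussian: its sub-Gaussian variance proxy equals its variance $1/d$.*

*(ii) Every probability distribution $q$ on the Stiefel manifold, with mean $\bar X$, satisfies*
$$
\mathrm{KL}(q\|U)\ge\sup_{t\ge0}\big(t\sqrt r\,\|\bar X\|-\psi(tJ)\big)\ge\frac d2\|\bar X\|^2 .
$$
*The first inequality is an equality for $q=M(tJ)$, $t\ge0$.*

*(iii) If $d-r\ge a_0$, then uniformly in $F$,*
$$
\mathrm{KL}(M(F)\|U)=\Big(1+O\Big(\frac1{d-r}\Big)\Big)\Big(\frac14\sum_{j,k=1}^d\log\frac{w_j+w_k}d+\frac{d^2}8-\frac{s^2}2\Big).
$$

*Proof.* (i) We have $h(0)=0$ and $\nabla h(0)=I/(2d)$. Concavity gives
$$
\langle\nabla h(\Lambda),\Lambda\rangle\le h(\Lambda)\le\frac{\operatorname{tr}\Lambda}{2d}.
$$
By (1), $\mathrm{KL}(M(F)\|U)=2\langle\nabla h(\Lambda),\Lambda\rangle-h(\Lambda)\le h(\Lambda)$.

(ii) We may assume $\bar X\ne0$. Put $F=t\sqrt r\,\bar X/\|\bar X\|$. Concavity and symmetry of $h$ give $\psi(F)\le\psi(tJ)$. Therefore
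$$
\mathrm{KL}(q\|U)=\mathrm{KL}(q\|M(F))+\langle F,\bar X\rangle-\psi(F)\ge t\sqrt r\,\|\bar X\|-\psi(tJ).
$$
If $q=M(tJ)$ with $t>0$, then $\bar X$ is a positive multiple of $J$, so $F=tJ$ and equality holds. The second inequality follows from $\psi(tJ)\le rt^2/(2d)$.

(iii) Lemma 2 at $z=0$ gives $\sum_jG_*(\lambda_j)=1$. By (9),
$$
\langle F,\nabla\Psi(F)\rangle=\sum_j(w_j^2-s^2)G_*(\lambda_j)=\sum_jw_j-\frac{d^2}4-s^2 .
$$
Subtract (8) and apply Theorem 2. ∎

Parts (i) and (iii) supply the complexity term of a PAC-Bayes bound for a matrix VMF posterior.

The exact constant in (i) also gives the detection threshold for synchronisation over $O(d)$, through the second moment method of Perry, Wein, Bandeira and Moitra [21]. Let $X\in\mathbb R^{nd\times d}$ stack $n$ independent uniform orthogonal matrices. We observe $\theta\sqrt{d/n}\,XX^\top$ plus GOE noise with off-diagonal variance $1$. With independent uniform $O_l\in O(d)$ and a standard Gaussian $d\times d$ matrix $\Gamma$, the second moment of the likelihood ratio against pure noise is
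$$
\mathbb E\exp\Big(\frac{\theta^2d}{2n}\Big\|\sum_{l=1}^nO_l\Big\|^2\Big)=\mathbb E\,e^{n\psi(\theta\sqrt{d/n}\,\Gamma)}\le\mathbb E\,e^{\theta^2\|\Gamma\|^2/2}=(1-\theta^2)^{-d^2/2}
$$
for $0\le\theta<1$. So for every fixed $d$, no test has vanishing error as $n\to\infty$ when $\theta<1$. For $\theta>1$, the top eigenvalue provides such a test [3].

## 4 Conclusions

Log-concavity of the Bessel function of matrix argument gives the optimal quadratic bound on the KL divergence for all $r\le d$. The Brézin-Gross function gives the divergence and the Fisher information with relative error $O(1/(d-r))$ over the whole parameter space. We have not computed the constants in Theorem 2, and that theorem does not cover codimensions $d-r<a_0$.
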